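# Which shrinkage estimators of the mean vector give admissible portfolios?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage estimators of the mean vector are derived under quadratic loss, but they are often judged by the out-of-sample Sharpe ratio of the plug-in mean-variance portfolio. We ask whether they are admissible under this second criterion. We consider $T$ i.i.d. Gaussian returns on $N<T$ assets, with unknown mean and covariance and with upper bounds on the variances and on the maximal Sharpe ratio. We call an estimator precision-free if it is piecewise Lipschitz and uses the sample covariance matrix only through its diagonal and the sum of its entries. For $N\ge5$, every scale-equivariant precision-free estimator that is not a scalar multiple of the sample mean gives a portfolio that is strictly dominated in expected Sharpe ratio. For the coordinatewise and grand-mean estimators of Asimit, Chen & Lassance (2026), and for Jorion's estimator, more is true for all $N\ge2$: another rule has a stochastically larger realized Sharpe ratio in every market with a nonzero mean. Finally, if $N\ge2$ and $T\ge N+2$, the sample portfolio itself is dominated under every utility $s-\gamma s^2/2$ of the Sharpe ratio with $\gamma\neq0$. These results are exact in finite samples, but the improvements we construct are very small.

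**Keywords:** admissibility, mean-variance portfolio, Sharpe ratio, shrinkage estimation, stochastic dominance.

**JEL classification:** C13, C44, G11.

## 1 Introduction

The case for shrinking a mean vector began with an inadmissibility theorem. Stein (1956) and James & Stein (1961) showed that, from dimension three, another estimator has a lower mean squared error than the Gaussian sample mean at every parameter value. Jorion (1986) brought this idea to portfolio selection. More recently, Asimit, Chen & Lassance (2026), hereafter ACL, proposed four estimators whose intensities avoid the precision matrix: St-MSh, D-MSh, O-LSh, and T-LSh. They tune these estimators for mean squared error, and then compare them by the mean and standard deviation of the out-of-sample Sharpe ratio of the portfolio $S^{-1}\hat\mu$, where $S$ is the sample covariance matrix.

We put Stein's question to these portfolios: *can they be improved in every market, under the criterion by which they are judged?* ACL's Table 3 suggests where the dividing line may lie. St-MSh only rescales the sample mean, so it has the same Sharpe ratio. The other three estimators change its direction, and all the reported differences come from that change.

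Several decision-theoretic results are close to this question. Kan & Zhou (2007) dominate the sample portfolio in expected mean-variance utility, a criterion that rewards rescaling. Frahm & Memmel (2010) dominate the sample minimum-variance portfolio in out-of-sample variance. Pav (2014) bounds the expected Sharpe ratio of rules that satisfy a directional invariance condition. Basu, Nguyen & Sun (2021) prove admissibility of the plug-in rule for linear objectives with known Gaussian noise, which includes the Sharpe ratio when the covariance matrix is known. Kiefer & Schwartz (1965) prove admissibility of Fisher's classification rule with unknown covariance. We know of no earlier finite-sample inadmissibility result for shrinkage portfolios under the Sharpe ratio.

We obtain three results for Gaussian returns with bounded variances and a bounded maximal Sharpe ratio.

First, with at least five assets, a scale-equivariant precision-free estimator gives an inadmissible portfolio unless it is a scalar multiple of the sample mean. The sample portfolio is admissible in the same model, so the conclusion familiar from Stein's paradox is reversed.

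Second, for D-MSh, O-LSh, T-LSh, and Jorion's estimator, the domination holds in distribution. A single rule is preferred by every investor who values a higher realized Sharpe ratio over a given testing window. This is an analogue of the universal domination of Hwang (1985).

Third, the admissibility of the sample portfolio is fragile. ACL report the dispersion of the Sharpe ratio because it matters to uncertainty-averse investors (Lassance, Martín-Utrera & Simaan 2024). We show that any quadratic penalty on the Sharpe ratio makes the sample portfolio inadmissible, already with two assets, when $T\ge N+2$.

Section 2 sets out the model. Section 3 treats the expected Sharpe ratio, Section 4 treats its distribution, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Presentation of the problem

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbf 1$ for the vector of ones, and $P:=I-\mathbf 1\mathbf 1'/N$. The sample mean is $\bar X$, its grand mean is $\bar X_g:=\mathbf 1'\bar X/N$, and $S$ is the unbiased sample covariance matrix.

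In the market $(\mu,\Sigma)$, the Sharpe ratio of a portfolio $w$ and the maximal Sharpe ratio are
$$\mathrm{SR}(w):=\frac{w'\mu}{\sqrt{w'\Sigma w}},\qquad \theta:=\sqrt{\mu'\Sigma^{-1}\mu},$$
with $\mathrm{SR}(0):=0$. The realized Sharpe ratio $\widehat{\mathrm{SR}}_H(w)$ is the sample mean divided by the sample standard deviation of the portfolio's returns over $H\ge2$ independent future periods.

### 2.2 Assumptions

**Assumption 1** *The excess returns are i.i.d. $\mathcal N(\mu,\Sigma)$ in $\mathbb R^N$, with $\Sigma$ positive definite. The training sample has size $T>N\ge2$.*

**Assumption 2** *For given constants $M,\bar\theta\in(0,\infty)$, the market lies in*
$$\mathcal M:=\{(\mu,\Sigma):\ \max_k\Sigma_{kk}\le M,\ \theta\le\bar\theta\}.$$

The variance bound is implied by ACL's moment assumption. The bound on $\theta$ is additional and excludes near-arbitrage. The covariance matrix may be arbitrarily ill conditioned.

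A *rule* is a measurable, possibly randomized, map from samples to portfolios. Given a utility $u$, a rule $\tilde w$ *strictly dominates* a rule $w$ if
$$\mathbb E\,u(\mathrm{SR}(\tilde w))>\mathbb E\,u(\mathrm{SR}(w))\quad\text{for every }(\mu,\Sigma)\in\mathcal M\text{ with }\mu\ne0.$$
When $\mu=0$, all Sharpe ratios vanish. A rule is *admissible* if no rule is at least as good throughout $\mathcal M$ and better somewhere.

The default utility is $u(s)=s$. For $H\ge3$, it ranks rules as the expected realized Sharpe ratio does, because $\mathbb E[\widehat{\mathrm{SR}}_H(w)\mid w]$ is a fixed positive multiple of $\mathrm{SR}(w)$.

### 2.3 Shrinkage estimators and their portfolios

Each estimator $\hat\mu$ defines the rule $S^{-1}\hat\mu$, which is the portfolio with a risk-free asset in Panel A of ACL's Table 3. Their four estimators can be written as
$$\hat\mu^{StM}=\frac{|\bar X|^2}{|\bar X|^2+\operatorname{tr}(S)/T}\,\bar X,\qquad \hat\mu^{DM}_k=\frac{\bar X_k^3}{\bar X_k^2+S_{kk}/T},\tag{1}$$
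$$\hat\mu^{OL}=\bar X_g\mathbf 1+\hat aP\bar X,\qquad \hat\mu^{TL}=\frac{\bar X_g^3}{\bar X_g^2+\mathbf 1'S\mathbf 1/(TN^2)}\,\mathbf 1+\hat aP\bar X,\tag{2}$$
where $\hat a:=|P\bar X|^2/(|P\bar X|^2+\operatorname{tr}(PS)/T)$. For $T>N+2$, the estimator of Jorion (1986) is
$$\hat\mu^{J}=\hat g\mathbf 1+\frac{T\hat q}{N+2+T\hat q}\,(\bar X-\hat g\mathbf 1),\tag{3}$$
where $\hat g:=\mathbf 1'S^{-1}\bar X/\mathbf 1'S^{-1}\mathbf 1$ and $\hat q:=\frac{T-N-2}{T-1}(\bar X-\hat g\mathbf 1)'S^{-1}(\bar X-\hat g\mathbf 1)$.

**Definition 1** *An estimator is* scale-equivariant *if multiplying all returns by any $t\ne0$ multiplies it by $t$. It is* precision-free *if*
$$\hat\mu=\psi(\bar X,\ S_{11},\dots,S_{NN},\ \mathbf 1'S\mathbf 1),$$
*where $\psi$ is locally Lipschitz outside a closed null set.*

The estimators (1)–(2) have both properties. So do the Wang et al. (2014) benchmark as implemented by ACL, thresholding at multiples of the standard errors, and every linear estimator with fixed coefficients. Jorion's estimator is scale-equivariant but uses the full matrix $S$.

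## 3 Precision-free shrinkage and the expected Sharpe ratio

Theorem 1 is our main result.

**Theorem 1** *Let Assumptions 1 and 2 hold with $N\ge5$, and let $\hat\mu$ be scale-equivariant and precision-free. If $\hat\mu$ is not almost surely a scalar multiple of $\bar X$, then $S^{-1}\hat\mu$ is strictly dominated in expected Sharpe ratio.*

The mechanism is as follows. When $S$ is nearly singular, the portfolio is close to a long or short position in its weakest eigenvector $v$, according to the sign of $v'\hat\mu$. A precision-free estimator does not see $v$. Hence there are almost identical samples, both showing a near-arbitrage $v'\bar X\neq0$, on which the investor takes opposite positions. Their contributions to the expected Sharpe ratio nearly cancel. We replace both positions by a random portfolio that extracts a positive contribution from the sign of the data.

It is classical that irregular behavior prevents an estimator from being generalized Bayes (Sacks 1963). Here the estimator can be smooth, and the irregularity comes from pairing it with $S^{-1}$.

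Theorem 1 would say little if every natural rule were dominated on $\mathcal M$. Proposition 1 excludes this. It adapts the prior of Kiefer & Schwartz (1965), and we include it as a benchmark rather than as a contribution.

**Proposition 1** *Under Assumptions 1 and 2, $S^{-1}\bar X$ is admissible for the expected Sharpe ratio.*

Together, the two statements classify precision-free shrinkage.

**Corollary 1** *Let Assumptions 1 and 2 hold with $N\ge5$. Let $\hat\mu$ be scale-equivariant and precision-free, with $\bar X'\hat\mu>0$ almost surely. Then $S^{-1}\hat\mu$ is admissible for the expected Sharpe ratio if and only if $\hat\mu$ is almost surely a positive multiple of $\bar X$. Among ACL's four estimators, only St-MSh gives an admissible portfolio.*

Some restriction on the use of $S$ is needed. The scale-equivariant estimator $\bar X_g\,S\mathbf 1/\operatorname{tr}(S)$ uses the row sums of $S$ and gives the portfolio direction $\operatorname{sign}(\bar X_g)\mathbf 1$. This is the unique Bayes direction for the uniform prior on the two markets $(\pm\epsilon\mathbf 1,MI)$, with $\epsilon$ small, so it is admissible.

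## 4 Stochastic dominance and uncertainty aversion

We next consider the whole distribution of the Sharpe ratio. For $\Gamma>0$, let $\mathcal U_\Gamma$ be the set of $C^2$ utilities on $[-\bar\theta,\bar\theta]$ with $u'>0$ and $|u''|\le\Gamma u'$.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $w=S^{-1}\hat\mu$, where $\hat\mu$ is D-MSh, O-LSh, T-LSh, or, if $T>N+2$, Jorion's estimator.*

*i) For each $\Gamma$, one rule strictly dominates $w$ simultaneously for all $u\in\mathcal U_\Gamma$.*

*ii) For each $H\ge2$, there is a rule $\tilde w$ such that*
$$\mathbb P\big(\widehat{\mathrm{SR}}_H(\tilde w)>z\big)>\mathbb P\big(\widehat{\mathrm{SR}}_H(w)>z\big)$$
*for every $z\in\mathbb R$ and every market in $\mathcal M$ with $\mu\ne0$.*

The mechanism differs from that of Theorem 1. These plug-in intensities shrink small deviations to their cubes. There are therefore samples near which the portfolio ignores the data to first order, and a slight tilt toward the ignored information helps in every market.

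Theorem 3 concerns the remaining estimator, St-MSh, whose portfolio is the sample portfolio up to scale.

**Theorem 3** *Let Assumptions 1 and 2 hold with $T\ge N+2$, and let $u(s)=s-\gamma s^2/2$ with $\gamma\ne0$. Then $S^{-1}\bar X$ is strictly dominated by a nonrandomized rule. The domination also holds without the bound on the variances.*

The dominating rule uses the Cholesky factor of the second-moment matrix, a device that James & Stein (1961) used for covariance estimation and Giri & Kiefer (1964) for testing. For the sample portfolio to be undominated among such rules, the linear and quadratic terms of $u$ would require two incompatible weightings of the assets.

When $0<\gamma<1/\bar\theta$, the quadratic utility belongs to some $\mathcal U_\Gamma$. For such an uncertainty-averse investor and $T\ge N+2$, Theorems 2 and 3 show that all four of ACL's portfolios are inadmissible.

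## 5 Conclusion & Discussion

For Gaussian markets in $\mathcal M$ with at least five assets, scale-equivariant precision-free shrinkage can give an admissible expected Sharpe ratio only if it is a scalar multiple of the sample mean. For the coordinatewise and grand-mean estimators considered here, the loss of admissibility extends to the whole distribution of the realized Sharpe ratio.

These results are qualitative. The rules in Theorems 1 and 2 modify the portfolio on events of very small probability, and the rule in Theorem 3 comes from a separation argument. We do not propose them for practical use. Nor do we claim that the sample portfolio outperforms the shrinkage portfolios, so there is no conflict with ACL's empirical findings.

We do not know whether Theorems 1 and 2 hold without the bounds in Assumption 2, or for non-Gaussian returns. We also leave open the fully invested portfolio and the size of the largest uniform improvement.

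# Supplementary Material

## A Useful lemmas

### A.1 Lemma statements

Define
$$x:=\sqrt T\bar X,\qquad W:=(T-1)S,\qquad A:=W+xx',$$
$$\Omega:=\Sigma^{-1},\qquad \eta:=\sqrt T\,\Omega\mu,\qquad \vartheta:=\sqrt T\theta,\qquad \chi:=\|\Sigma\|\|\Omega\|.$$
With respect to the measure $\lambda:=(\det W)^{(T-N-2)/2}dx\,dW$, the pair $(x,W)$ has density
$$\kappa\exp\big(x'\eta-\tfrac12\operatorname{tr}A\Omega\big),\qquad \kappa:=c_{N,T}(\det\Omega)^{T/2}e^{-\vartheta^2/2}.\tag{A1}$$

We work with $U(w):=\sqrt T\,\mathrm{SR}(w)=w'\Sigma\eta/\sqrt{w'\Sigma w}$ and rescale the utilities accordingly. The positive constants $c,C$, and those in $O(\cdot)$, may change between occurrences. They never depend on the market, on the small parameters $h,\varepsilon$, or on $u$ within the family considered.

The function $U$ is odd and homogeneous of degree zero. It is the inner product of $\Sigma^{1/2}\eta$, which has length $\vartheta$, with the unit vector along $\Sigma^{1/2}w$. Hence, for $|w|\ge1/2$,
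$$|U|\le\vartheta,\qquad|\nabla U|\le C\vartheta\chi^{1/2},\qquad\|\nabla^2U\|\le C\vartheta\chi.\tag{A2}$$
Since $\vartheta^2=\eta'\Sigma\eta$, we also have
$$\vartheta^2\|\Omega\|/\chi\le|\eta|^2\le\vartheta^2\|\Omega\|.\tag{A3}$$
As $\vartheta$ is bounded, a factor $(1+\|\Omega\|)^ke^{C|\eta|}$ can be absorbed into a factor $e^{-c\|\Omega\|}$ by changing the constants. We do so repeatedly.

Lemma 1 combines approximate improvements at different scales into an exact one.

**Lemma 1** *Let $w=S^{-1}\hat\mu$ with $\hat\mu$ scale-equivariant, and let $\mathcal U$ be a family of bounded utilities. Suppose there are $R>1$ and $b,m>0$ with the following property. For each small $h>0$, some rule $w_h$ equals $w$ outside $\{R^{-1/2}\le\operatorname{tr}A<R^{1/2}\}$, and its gain in expected utility over $w$ is at least*
$$\kappa\vartheta^2h^b\Big(c\,\chi^{-m}\,\mathbb 1\{R^{-1}\le\|\Omega\|\le1\}-Ch\,\chi^me^{-c\|\Omega\|}\Big)\tag{A4}$$
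*for all $u\in\mathcal U$ and all $(\mu,\Sigma)$ with $\theta\le\bar\theta$. Then one rule strictly dominates $w$ on $\mathcal M$ for all $u\in\mathcal U$.*

Lemma 2 builds a random portfolio whose expected Sharpe ratio essentially has the sign of one chosen coordinate of $\eta$. It amounts to an approximate inversion of the hemispherical transform (Rubin 1999), but we prove it directly.

**Lemma 2** *For each unit vector $z$ and each small $h>0$, there is a random portfolio $\omega$, whose law does not depend on the market, such that*
$$\mathbb E\,U(\omega)=h^N\Big(\alpha\,z'\eta+O\big(h\vartheta\chi^{(N+1)/2}\big)\Big),\qquad\alpha\ge c\|\Omega\|^{-1/2}\chi^{-N/2}.$$

Lemma 3 produces singular matrices that a precision-free estimator cannot distinguish from a given positive definite one.

**Lemma 3** *Let $N\ge5$, let $W^\circ$ be positive definite, and let $x,y$ be linearly independent. For $\tau$ near zero, there is a smooth curve of positive semidefinite matrices $W_\tau$ with the same diagonal and the same sum of entries as $W^\circ$. The kernel of $W_\tau$ is spanned by a smooth unit vector $v_\tau$ satisfying*
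$$v_0'x\ne0,\qquad v_\tau'y=\beta\tau+O(\tau^2)\quad\text{for some }\beta>0.$$

### A.2 Proof of Lemma 1

For $j\ge0$, set $t_j:=R^{-j}$, $s_j:=NMt_j$, and $h_j:=h_0t_j^{2m}$. On the event $\{s_jR^{-1/2}\le\operatorname{tr}A<s_jR^{1/2}\}$, apply $w_{h_j}$ to the returns divided by $\sqrt{s_j}$. Elsewhere keep $w$. These events are disjoint, and rescaling the returns does not change the direction of $w$, so the gains add.

The rescaled returns have precision matrix $s_j\Omega$. The quantities $U$, $\vartheta$, and $\chi$ are unchanged, while $\kappa$ is multiplied by $s_j^{NT/2}$.

Put $\ell:=NM\|\Omega\|$ and $B:=NT/2+2mb$. On $\mathcal M$ we have $\|\Sigma\|\le NM$, so $\ell\ge\chi\ge1$. By (A4), the total gain is at least $\kappa\vartheta^2(NM)^{NT/2}h_0^b$ times
$$\sum_{j\ge0}t_j^B\Big(c\,\ell^{-m}\mathbb 1\{R^{-1}\le t_j\ell\le1\}-Ch_0\,t_j^{2m}\ell^me^{-ct_j\ell}\Big).$$
At least one indicator equals one, so the positive terms contribute at least $cR^{-B}\ell^{-B-m}$. The sum $\sum_j(t_j\ell)^{B+2m}e^{-ct_j\ell}$ is bounded uniformly in $\ell$, because the $t_j$ are geometric. The negative terms therefore total at most $Ch_0\ell^{-B-m}$. A small enough $h_0$ makes the gain positive whenever $\vartheta>0$. ∎

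### A.3 Proof of Lemma 2

If $Y\sim\mathcal N(0,\Sigma)$, regressing $\eta'Y$ on $w'Y$ gives $\mathbb E[\operatorname{sign}(w'Y)\,\eta'Y]=\sqrt{2/\pi}\,U(w)$. In polar coordinates, this reads
$$U(w)=\int_{|a|=1}\operatorname{sign}(w'a)\,(a'\eta)\,p(a)\,da,\qquad p(a):=c_N\frac{(\det\Omega)^{1/2}}{(a'\Omega a)^{(N+1)/2}}.\tag{A5}$$
The extreme eigenvalues of $\Omega$ give $c\chi^{-N/2}\le\|\Omega\|^{1/2}p(a)\le C\chi^{(N+1)/2}$.

Draw $Z\sim\mathcal N(0,I)$ and let $\omega=\pm Z$ with conditional probabilities $\frac12(1\pm\sin(z'Z/h))$. For a unit vector $a$, write $a_\perp:=a-(a'z)z$. Splitting $Z$ into its components along and orthogonal to $a$ yields
$$\mathbb E\operatorname{sign}(\omega'a)=\mathbb E[\operatorname{sign}(a'Z)\sin(z'Z/h)]=D(a'z/h)\,e^{-|a_\perp|^2/(2h^2)},$$
where
$$D(k):=\mathbb E[\operatorname{sign}(Z_1)\sin(kZ_1)]=\sqrt{2/\pi}\;e^{-k^2/2}\int_0^ke^{t^2/2}dt.$$
The function $D$ is odd and bounded, it is positive for $k>0$, and $kD(k)\to\sqrt{2/\pi}$ as $k\to\infty$.

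Insert $a'\eta=(a'z)(z'\eta)+a_\perp'\eta$ into (A5) and take expectations. The coefficient of $z'\eta$ is
$$h^N\alpha:=\int(a'z)\,D(a'z/h)\,e^{-|a_\perp|^2/(2h^2)}p(a)\,da.$$
Its integrand is nonnegative. On the caps $\{|a_\perp|\le h\}$, whose area is of order $h^{N-1}$, the integrand is at least $ch\min p$. This proves the bound on $\alpha$.

The remaining term is at most
$$|\eta|\max p\int|a_\perp|\,|D(a'z/h)|\,e^{-|a_\perp|^2/(2h^2)}da.$$
On $\{|a_\perp|\le1/2\}$ we have $|D(a'z/h)|\le Ch$, so this region contributes $O(h^{N+1})$ to the integral. The other region contributes an exponentially small amount. Finally, $|\eta|\max p\le C\vartheta\chi^{(N+1)/2}$ by (A3). ∎

### A.4 Proof of Lemma 3

Let $\tilde y:=(W^\circ)^{-1}y$ and $\tilde x:=(W^\circ)^{-1}x$. These vectors are linearly independent, so their restrictions to some two coordinates are independent. Label these coordinates 1 and 2.

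Choose $g$ and $\dot g$ supported on $\{1,2\}$ with $g'\tilde y=0$, $g'\tilde x\ne0$, and $\dot g'\tilde y=1$. Choose $f\neq0$ supported on $\{3,4,5\}$ with $f'\tilde y=f'\mathbf 1=0$. In the inner product defined by $(W^\circ)^{-1}$, normalize $f$, and let $g_\tau$ be the unit vector along $g+\tau\dot g$. Changing the sign of $f$ if necessary, we have $(f+g_0)'\tilde x\ne0$. Define
$$\rho_\tau:=f'(W^\circ)^{-1}g_\tau\in(-1,1),\qquad W_\tau:=W^\circ-\frac{fg_\tau'+g_\tau f'}{1+\rho_\tau}.$$

The diagonal is unchanged because $f$ and $g_\tau$ have disjoint supports. The sum of the entries is unchanged because $f'\mathbf 1=0$.

Relative to $W^\circ$, the matrix $fg_\tau'+g_\tau f'$ has nonzero eigenvalues $\rho_\tau+1>0$ and $\rho_\tau-1<0$. Thus $W_\tau$ is positive semidefinite, with a one-dimensional kernel spanned by $(W^\circ)^{-1}(f+g_\tau)$. The inner product of this vector with $x$ is nonzero at $\tau=0$. Its inner product with $y$ is $g_\tau'\tilde y$, which is $\tau$ times a smooth positive function. Normalizing gives $v_\tau$. ∎

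## B Proofs of theorems

### B.1 Proof of Theorem 1

By hypothesis, $\psi$ and $\bar X$ are linearly independent at some point outside the exceptional null set. By continuity, they are independent on a neighborhood on which $\psi$ is Lipschitz. Choose $N$ samples $(x_i,W_i^\circ)$ whose summaries lie in this neighborhood and whose vectors $x_1,\dots,x_N$ are linearly independent.

*Step 1: nearby samples with opposite portfolios.* Fix $i$. Apply Lemma 3 with $x=x_i$, $W^\circ=W_i^\circ$, and $y$ equal to the estimate at that sample. Since $v_0'x_i\ne0$, the matrix $A_i:=W_0+x_ix_i'$ is positive definite.

Let $\mathcal B^\pm$ be the ball of radius $\varepsilon^3$ in $(x,W)$-space centered at $(x_i,\,W_{\pm\varepsilon}+\varepsilon^2I)$. On this ball:

- the smallest eigenvalue of $W$ is $\varepsilon^2+O(\varepsilon^3)$, and the others are bounded away from zero;
- the corresponding unit eigenvector is $v_{\pm\varepsilon}+O(\varepsilon^3)$;
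- $\hat\mu=y+O(\varepsilon^2)$, because $W_{\pm\varepsilon}$ has the same summaries as $W_i^\circ$.

The spectral decomposition of $W$ therefore gives $W^{-1}\hat\mu=\pm\beta\varepsilon^{-1}v_0+O(1)$. The portfolio $w$, normalized to unit length, satisfies
$$w=\pm v_0+O(\varepsilon)\quad\text{on }\mathcal B^\pm.\tag{A6}$$
Also, $\lambda(\mathcal B^\pm)\ge\varepsilon^n$ for a fixed integer $n$, which we take to be the same for all $i$.

*Step 2: the modification.* Set $\varepsilon:=h^{N+1}$, and let $\omega_i$ be the portfolio of Lemma 2 with $z=x_i/|x_i|$. On $\mathcal B^\pm$, replace $w$ by an independent draw of $\omega_i$ with probability $\varepsilon^n/\lambda(\mathcal B^\pm)$. On the images of these balls under $x\mapsto-x$, replace $w$ by $-\omega_i$ with the same probabilities. For small $h$, the resulting $4N$ balls are disjoint, and they lie in $\{R^{-1/2}\le\operatorname{tr}A<R^{1/2}\}$ for a fixed $R$.

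Let $\phi(x,W):=\sinh(x'\eta)e^{-\operatorname{tr}(A\Omega)/2}$. By scale equivariance, $w$ is odd in $x$. By (A1), the gain from the four balls with index $i$ is therefore
$$2\kappa\varepsilon^n\sum_\pm\operatorname{avg}_{\mathcal B^\pm}\Big[\phi\cdot\big(\mathbb E\,U(\omega_i)-U(w)\big)\Big],\tag{A7}$$
where the averages are taken with respect to $\lambda$.

*Step 3: the gain.* Near $(x_i,W_0)$ we have $\operatorname{tr}A\Omega\ge c\|\Omega\|$, because $A_i$ is positive definite. Together with (A3), this gives
$$|\phi|+|\nabla\phi|\le C\vartheta e^{-c\|\Omega\|}.$$
Put $\phi_i:=\phi(x_i,W_0)$. Both balls lie within $O(\varepsilon)$ of this point. By (A2) and (A6), $U(w)=\pm U(v_0)+O(\varepsilon\vartheta\chi^{1/2})$ on $\mathcal B^\pm$. The two terms $\pm\phi_iU(v_0)$ cancel in (A7), which becomes
$$4\kappa\varepsilon^n\Big(\phi_i\,\mathbb E\,U(\omega_i)+O\big(\varepsilon\vartheta^2\chi^{1/2}e^{-c\|\Omega\|}\big)\Big).$$
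Applying Lemma 2 and summing over $i$, the total gain is
$$4\kappa\varepsilon^nh^N\Big(\sum_{i=1}^N\frac{\alpha_i}{|x_i|}\,e^{-\operatorname{tr}(A_i\Omega)/2}\,(x_i'\eta)\sinh(x_i'\eta)+O\big(h\vartheta^2\chi^{(N+1)/2}e^{-c\|\Omega\|}\big)\Big).$$

Every term of the sum is nonnegative. When $R^{-1}\le\|\Omega\|\le1$, the sum is at least
$$c\chi^{-N/2}\sum_i(x_i'\eta)^2\ \ge\ c\chi^{-N/2}|\eta|^2\ \ge\ c\chi^{-N/2-1}\vartheta^2,$$
by the linear independence of the $x_i$ and (A3). Thus (A4) holds with $m=N+1$ and $b=n(N+1)+N$, and Lemma 1 applies. ∎

### B.2 Proof of Proposition 1 and Corollary 1

By rescaling, take $M=1$, and put $\bar\vartheta:=\sqrt T\bar\theta$. For $\xi\in\mathbb R^N$, let
$$q:=1+|\xi|^2,\qquad\Omega:=I+\xi\xi',\qquad\eta:=\bar\vartheta\xi.$$
This market lies in $\mathcal M$, since $\Sigma\preceq I$ and $\vartheta^2=\bar\vartheta^2|\xi|^2/q$. Give $\xi$ the prior density proportional to $q^{-(T+1)/2}e^{\vartheta^2/2}$, which is integrable. By (A1), the posterior is proportional to $q^{-1/2}$ times the $\mathcal N(\xi_0,A^{-1})$ density. Here $\xi_0:=\bar\vartheta A^{-1}x$ is a positive multiple of $S^{-1}\bar X$.

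For a unit vector $w$, let $t:=w'\xi$ and $P_w:=I-ww'$. Then $U(w)=\bar\vartheta t/\sqrt{q(q-t^2)}$, and its gradient on the sphere is
$$\bar\vartheta\sqrt q\;P_w\xi\,(1+|P_w\xi|^2)^{-3/2}.$$
The factor $\sqrt q$ cancels in the posterior expectation. Consequently, the derivative of the posterior mean of $U(w)$ in the direction $P_w\xi_0$ is a positive multiple of
$$-\frac{d}{dr}\Big|_{r=1}\mathbb E\big(1+|rP_w\xi_0+V|^2\big)^{-1/2},\qquad V\sim\mathcal N(0,P_wA^{-1}P_w).$$

The function $y\mapsto(1+y)^{-1/2}$ is a positive mixture of the functions $e^{-sy}$, $s>0$. Moreover, $\mathbb E\,e^{-s|rP_w\xi_0+V|^2}=C_se^{-c_sr^2}$, with $c_s>0$ whenever $P_w\xi_0\ne0$. The derivative is therefore positive, and the posterior mean of $U$ increases strictly along every great circle from $-\xi_0/|\xi_0|$ to $\xi_0/|\xi_0|$. By oddness its maximum is positive, so the zero portfolio is not optimal.

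The direction of $S^{-1}\bar X$ is thus the unique Bayes direction. All the sampling laws are mutually absolutely continuous, so it is admissible. Corollary 1 follows from this and Theorem 1, because $\bar X'\hat\mu>0$ excludes nonpositive multiples. ∎

### B.3 Proof of Theorem 2

*Part i).* Normalize $u'(0)=1$. Then $c\le u'\le C$ and $|u''|\le C$, uniformly over $\mathcal U_\Gamma$.

Let $d$ be the first coordinate vector for D-MSh, and let $d=\mathbf 1$ for the other estimators. Consider the samples with
$$x=hd+h^2\xi,\quad|\xi|\le1,\qquad A\in\mathcal K:=\{I\preceq A\preceq2I\}.\tag{A8}$$
On this set, (1)–(3) show that $\hat\mu$ is a positive multiple of $d+O(h^3)$. Indeed, the component along $d$ is at least $ch^3$, and the remainder is $O(h^6)$.

Moreover, $W=A-h^2dd'+O(h^3)$, and $(A-h^2dd')^{-1}d$ is a positive multiple of $A^{-1}d$. The unit-length portfolio therefore satisfies
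$$w=v+O(h^3),\qquad v:=A^{-1}d/|A^{-1}d|.$$

On (A8), replace $w$ by $w+h^3\xi$ with probability $c_0(\det W)^{-(T-N-2)/2}$, where $c_0$ is a constant that makes this at most one. Extend the modification as an odd function of $x$. The modified samples lie in the shell of Lemma 1 with $R=9N^2$. The map $(x,W)\mapsto(x,A)$ has Jacobian one, so the gain is
$$c_0\kappa h^{2N}\int_{\mathcal K}\int_{|\xi|\le1}\big[G(x,w+h^3\xi)-G(x,w)\big]e^{-\operatorname{tr}(A\Omega)/2}\,d\xi\,dA,\tag{A9}$$
where
$$G(x,w):=e^{x'\eta}u(U(w))+e^{-x'\eta}u(-U(w)).$$

Let $u_e$ and $u_o$ be the even and odd parts of $u$, so that
$$G=2\cosh(x'\eta)\,u_e(U)+2\sinh(x'\eta)\,u_o(U).$$
Since $|u_e'(U)|\le C\vartheta$, the bounds (A2)–(A3) give, for $|x|\le1$ and $|w|\ge1/2$,
$$\big(\|\nabla_w^2G\|+\|\nabla_x^2\nabla_wG\|\big)\,e^{-\operatorname{tr}(A\Omega)/2}\le C\vartheta^2\chi e^{-c\|\Omega\|}.$$
Expand the bracket in (A9) first in $w$ around $v$, and then in $x$ around $hd$. It equals
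$$h^3\,\xi'\nabla_wG(hd,v)+h^5\rho\,(\xi'\eta)\big(\xi'\nabla U(v)\big)$$
plus a remainder, where
$$\rho:=e^{hd'\eta}u'(U(v))+e^{-hd'\eta}u'(-U(v))\ge c.$$
The remainder contributes $O(h^6\vartheta^2\chi e^{-c\|\Omega\|})$ to the integrand. The first term integrates to zero over $\xi$. Thus (A9) is a positive constant times
$$\kappa h^{2N+5}\Big(\int_{\mathcal K}\rho\;\eta'\nabla U(v)\,e^{-\operatorname{tr}(A\Omega)/2}dA+O\big(h\vartheta^2\chi e^{-c\|\Omega\|}\big)\Big).$$

Direct differentiation gives
$$\eta'\nabla U(v)=\frac{\vartheta^2-U(v)^2}{\sqrt{v'\Sigma v}}=\frac{\min_\tau(\eta-\tau v)'\Sigma(\eta-\tau v)}{\sqrt{v'\Sigma v}}\ge\frac{\eta'(I-vv')\eta}{\|\Omega\|\,\|\Sigma\|^{1/2}}\ge0.$$
The matrix $\int_{\mathcal K}(I-vv')\,dA$ is positive definite, because the continuous direction $v$ is not constant on the interior of $\mathcal K$. When $R^{-1}\le\|\Omega\|\le1$, the main integral is therefore at least $c\chi^{-1/2}|\eta|^2\ge c\chi^{-3/2}\vartheta^2$. Hence (A4) holds with $m=2$ and $b=2N+5$, uniformly over $\mathcal U_\Gamma$. Lemma 1 gives the claim.

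*Part ii).* Given a nonzero portfolio with Sharpe ratio $s$, the realized Sharpe ratio has the law of $(s+Z/\sqrt H)/V$. Here $Z$ is standard normal, and $(H-1)V^2$ is an independent chi-square variable with $H-1$ degrees of freedom. The probability that it exceeds $z$ is
$$u_z(s):=\mathbb E\,\Phi\big(\sqrt H(s-zV)\big),$$
where $\Phi$ is the standard normal distribution function. Differentiating and rescaling the variable of integration gives
$$u_z'(s)=c_z\,e^{-Hs^2/2}\int_0^\infty r^{H-2}e^{\beta_zsr-r^2/2}dr,\qquad\beta_z:=\frac{Hz}{\sqrt{Hz^2+H-1}},$$
with $c_z>0$. Since $|\beta_z|\le\sqrt H$, the ratio $|u_z''|/u_z'$ is bounded uniformly in $z\in\mathbb R$ and $|s|\le\bar\theta$. All the $u_z$ therefore belong to one class $\mathcal U_\Gamma$, and part i) applies. ∎

### B.4 Proof of Theorem 3

*Step 1: reduction to a compact parameter set.* Let $A=BB'$ and $\Sigma=LL'$ be the lower-triangular Cholesky factorizations. Put
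$$z:=B^{-1}x,\qquad K:=L^{-1}B,\qquad \sqrt TL^{-1}\mu=:\vartheta e,\quad|e|=1.$$
By (A1), when $\mu=0$ the variables $z$ and $K$ are independent. The vector $z$ has a symmetric positive density on the open unit ball. The matrix $K$ has the Bartlett law: its entries are independent, $K_{jj}^2$ is chi-square with $T-j+1$ degrees of freedom, and the entries below the diagonal are standard normal. Expectations below are under this law. The likelihood ratio of a general market is $\exp(\vartheta e'Kz-\vartheta^2/2)$.

Consider rules $B'^{-1}\varphi(z)$ with $\varphi$ odd. The sample portfolio corresponds to $\varphi(z)=z$. Writing $\nu(\varphi):=K'^{-1}\varphi/|K'^{-1}\varphi|$, we have $U=\vartheta e'\nu(\varphi)$. The expected utility is $T^{-1/2}\vartheta^2e^{-\vartheta^2/2}\,\mathbb E_zJ(\varphi(z),z)$, where
$$J(\varphi,z):=\mathbb E_K\Big[\frac{\sinh(\vartheta e'Kz)}{\vartheta}\,e'\nu(\varphi)-\frac{\gamma}{2\sqrt T}\cosh(\vartheta e'Kz)\,\big(e'\nu(\varphi)\big)^2\Big].$$
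This expression extends continuously to the compact set $\mathcal C$ of pairs $(\vartheta,e)$ with $0\le\vartheta\le\sqrt T\bar\theta$ and $|e|=1$.

For $k=1,2$, the $k$th derivative of $\nu$ is $O\big((\|K\|\|K^{-1}\|/|\varphi|)^k\big)$. Since $T\ge N+2$, the Wishart moment $\mathbb E\|K^{-1}\|^{5/2}$ is finite, and $\|K\|$ has all exponential moments. By Hölder's inequality, we may differentiate twice under the expectation, with bounds that are uniform on $\mathcal C$.

*Step 2: separation.* Take $\varphi(z)=z+\varepsilon\zeta(z)$, where $\zeta$ is odd, continuous, and compactly supported in $\{0<|z|<1\}$. The gain is $T^{-1/2}\vartheta^2e^{-\vartheta^2/2}\big(\varepsilon\Lambda_\zeta+O(\varepsilon^2)\big)$, where
$$\Lambda_\zeta(\vartheta,e):=\mathbb E_z\big[\zeta(z)'\nabla_\varphi J(z,z)\big]$$
is continuous on $\mathcal C$. If some $\Lambda_\zeta$ is strictly positive, a small $\varepsilon$ proves the theorem.

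Suppose that none is. By the Hahn–Banach and Riesz theorems, a probability measure $\Pi$ on $\mathcal C$ annihilates the linear space of all $\Lambda_\zeta$. The field $z\mapsto\int\nabla_\varphi J(z,z)\,d\Pi$ is odd and continuous, so it vanishes on the punctured ball.

Set $z=\beta\varphi$, use the homogeneity of $\nu$, and expand in small $\beta>0$. Let $Q:=\int ee'\,d\Pi$, so that $\operatorname{tr}Q=1$. Since $\gamma\ne0$, the terms of order $\beta^0$ and $\beta^1$ give, for every $\varphi\ne0$ and every $j$,
$$\partial_{\varphi_j}\mathbb E\big[\nu'Q\nu\big]=0,\qquad\mathbb E\big[(\partial_{\varphi_j}\nu)'QK\varphi\big]=0.\tag{A10}$$

*Step 3: the two conditions are incompatible.* The first condition makes $\mathbb E[\nu'Q\nu]$ constant in $\varphi$. When $\varphi$ is the $j$th coordinate vector, $\nu$ is supported on the first $j$ coordinates and $\nu_j\ne0$. Conjugating $K$ by diagonal sign matrices shows that $\mathbb E[\nu_k\nu_l]=0$ for $k\ne l$. Hence
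$$Q_{11}=\sum_{k\le j}Q_{kk}\,\mathbb E[\nu_k^2],$$
and induction on $j$ gives $Q_{jj}=1/N$ for every $j$.

For the second condition, take $\varphi=(1,p,0,\dots,0)'$ and write $k_1:=K_{11}$, $k_2:=K_{22}$, and $g:=K_{21}$. Then $\nu$ is the unit vector along $(k_2-gp,\ k_1p,\ 0,\dots,0)'$. Its first two coordinates satisfy
$$\partial_p\nu=\Big(0,\ \frac{k_1}{k_2}\Big)'+p\,\Big(-\frac{k_1^2}{k_2^2},\ \frac{2k_1g}{k_2^2}\Big)'+O(p^2).$$
The first two entries of $K\varphi$ are $k_1$ and $g+k_2p$. The others have mean zero and are independent of $(k_1,k_2,g)$. Differentiating the second condition in (A10), with $j=2$, at $p=0$ gives
$$-Q_{11}\,\mathbb E[k_1^3]\,\mathbb E[k_2^{-2}]+Q_{22}\,\mathbb E[k_1]\,\big(1+2\,\mathbb E[k_2^{-2}]\big)=0.$$
The term in $Q_{12}$ vanishes because it is odd in $g$.

Since $\mathbb E[k_1^3]=(T+1)\mathbb E[k_1]$ and $\mathbb E[k_2^{-2}]=1/(T-3)$, we obtain
$$(T-1)\,Q_{22}=(T+1)\,Q_{11}.$$
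This contradicts $Q_{11}=Q_{22}=1/N$. Some $\Lambda_\zeta$ is therefore strictly positive. The argument never used the bound on the variances. ∎
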